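# Tight Worst-Case Generalization Bounds for Anticorrelated Noise Injection

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with anticorrelated perturbations ("Anti-PGD") favors flat minima, and in experiments it generalizes better than gradient descent with independent perturbations (PGD). We ask how much of this advantage can be turned into a guarantee. We consider Lipschitz, smooth, non-convex losses whose values vary boundedly across examples. For Gaussian PGD, Anti-PGD and every combination of the two, we determine the worst-case expected generalization gap up to polylogarithmic factors. We assume a small initialization, a step size and an accumulated noise per coordinate of order at most one, and at least polylogarithmic training time and dimension. In this regime, no data-independent noise process improves on independent noise of the same accumulated size by more than a polylogarithmic factor. With $N$ steps and $M$ samples, Anti-PGD is worse by a factor of up to $\sqrt{\min\{N,M\}}$. This penalty disappears if the correlation of consecutive perturbations is moved from $-1/2$ to $-1/(2+1/N)$. The lower bounds come from a smooth landscape on which the optimizer filters out its own noise and then writes the training data into an error-correcting code.

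## 1. Introduction

Noise is often added to gradient descent (GD) in the hope of better generalization. Orvieto et al. (2022) proposed to make this noise *anticorrelated*, so that each step removes the previous perturbation and adds a fresh one. They showed that their method, Anti-PGD, regularizes the trace of the Hessian. They also showed that it reaches the flat part of a "widening valley" in which independent noise fails.

Their evidence for better generalization consists of experiments and a PAC-Bayes argument. They leave open which type of noise is best, and suggest exploring the range between uncorrelated and anticorrelated perturbations. This leads to our question: *how small a generalization gap can be guaranteed by choosing the correlations of the injected noise?*

**Contribution.** We answer this for Lipschitz and smooth losses, under the conditions (2) below. Let $M$ be the sample size, $d$ the dimension, $N$ the number of steps and $t=\eta N$ the training time. We compare methods whose noise accumulates to order $\sigma\le 1/2$ per coordinate. Up to polylogarithmic factors, the worst-case gaps are as follows.

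| Method | Worst-case expected gap |
|---|---|
| GD | $\min\{1,\sqrt{d/M}\}$ |
| Anti-PGD | $\min\{1,\sqrt{d/M},\ \frac{t}{\sigma M}\sqrt{\min\{N,M\}}\}$ |
| PGD | $\min\{1,\sqrt{d/M},\ \frac{t}{\sigma M}\}$ |
| Anti-PGD with a small leak (§2.2) | same as PGD |
| Any data-independent noise with $\sigma$-sub-Gaussian partial sums | at least that of PGD |

Unlike GD, Anti-PGD therefore has a dimension-free guarantee. However, the widening-valley theorem of Orvieto et al. needs $d\sigma^2=O(1)$. At that noise level, and with $N\ge M$ steps, Anti-PGD has the same worst-case gap as noiseless GD. A small leak lowers the sample size needed for a gap of $\epsilon$ from about $d/\epsilon^2$ to at most about $t/(\sigma\epsilon)$. For $\sigma=d^{-1/2}$, this is $t\sqrt d/\epsilon$.

Our upper bounds adapt standard arguments. The main work is a single lower bound, Thm. 3.1, that matches all of them.

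### 1.1. Related Work

**Anticorrelated noise and flat minima.** The regularizing effect of weight noise was studied further by Orvieto et al. (2023), Shalova et al. (2024) and Ahn et al. (2024). Lucchi et al. (2022) and Koloskova et al. (2023) analyze optimization under more general correlations. Zhang et al. (2024) give a PAC-Bayes upper bound in terms of the Hessian trace, and their lower bounds concern convergence. We know of no earlier matching bounds on the generalization gap of Anti-PGD.

**Generalization of noisy gradient methods.** For independent Gaussian noise, Mou et al. (2018) proved a bound which is of order $t/(\sigma M)$ in our notation; see also Pensia et al. (2018) and Li et al. (2020). These are the closest earlier results, and we borrow their comparison of trajectories in KL divergence. We show that this rate is attained by a bounded smooth loss, used for both training and testing, and that changing the noise cannot improve it.

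**Correlated noise in privacy.** Our stability bound for Anti-PGD is an instance of the sensitivity calculation for matrix mechanisms (Denisov et al., 2022). Damped anticorrelation, which is related to our leak, is used by Choquette-Choo et al. (2024). Annamalai (2024) showed that a suitable non-convex loss makes the last iterate of private SGD reveal as much as the whole trajectory. Revealing an example does not suffice for our purpose, because a Lipschitz loss must also be able to read it from the weights.

**Lower bounds for gradient descent.** For non-smooth convex losses, GD can overfit (Amir et al., 2021; Livni, 2024; Schliserman et al., 2025). From this line of work and from Feldman (2016) we take the idea of steering the weights to one of exponentially many well-separated points. For smooth non-convex losses, Zhang et al. (2022) study the tightness of the stability bounds of Hardt et al. (2016). Our construction also uses expander-based encoders (Sipser & Spielman, 1996; Spielman, 1996) and the idea that gradient methods can run circuits (Abbe & Sandon, 2020).

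## 2. Worst-Case Generalization of Anti-PGD

**Problem setting.** Let $x_1,\dots,x_M$ be i.i.d. examples. For $w\in\mathbb R^d$, write
$$L(w)=\frac1M\sum_{i=1}^M\ell(w,x_i),\qquad L_{\rm true}(w)=\mathbb E_x\,\ell(w,x).$$
The class $\mathcal L$ consists of the losses that are $C^2$ in $w$ and satisfy
$$\|\nabla\ell\|\le1,\qquad\|\nabla^2\ell\|_{\rm op}\le1,\qquad|\ell(w,x)-\ell(w,x')|\le1$$
everywhere. Its subclass $\mathcal L_b$ consists of those with values in $[0,1]$. For a given method, we define
$$\operatorname{Gap}(\mathcal L)=\sup\ \mathbb E\,[L_{\rm true}(w_N)-L(w_N)],$$
where the supremum is over all data distributions and all $\ell\in\mathcal L$. We define $\operatorname{Gap}(\mathcal L_b)$ in the same way.

**The perturbations.** We study the update
$$w_{n+1}=w_n-\eta\nabla L(w_n)+(\xi_{n+1}-\xi_n)+(\zeta_{n+1}-\zeta_n),\tag{1}$$
where the $\xi_n\sim\mathcal N(0,\sigma^2I)$ are i.i.d. and $\zeta_0=0$. The data, the sequence $\xi$ and the pair $(w_0,\zeta)$ are mutually independent.

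Call a scalar $Z$ *$\alpha$-sub-Gaussian* if $\mathbb P(|Z|>\alpha r)\le2e^{-r^2/2}$ for all $r\ge0$. We assume that each coordinate of each $\zeta_n$, $n\le N$, is $\tau$-sub-Gaussian. We also assume that each coordinate of $w_0$ is $d^{-1/2}$-sub-Gaussian, which allows $w_0=0$ and $w_0\sim\mathcal N(0,I/d)$.

We say that $\zeta$ is a *Gaussian walk* if its increments are i.i.d. $\mathcal N(0,\tau^2I/N)$ and independent of $w_0$. In that case $\sigma=0$ gives PGD and $\tau=0$ gives Anti-PGD. Consecutive perturbations have correlation $-\sigma^2/(2\sigma^2+\tau^2/N)$, which covers the whole interval $[-1/2,0]$.

**Parameter range.** Let $t=\eta N$ and $\Lambda=C_0\log(eMN)$, where $C_0$ is a large absolute constant. All our results assume
$$\eta\le1,\qquad\sigma+\tau\le1,\qquad t\ge\Lambda^8,\qquad d\ge\Lambda.\tag{2}$$
Some lower bound on $t$ is needed, because the coupling argument of Hardt et al. (2016) gives a gap of at most $2e^t/M$ for any noise.

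With the convention $1/0=\infty$, set
$$\Gamma(R)=\min\left\{1,\ \sqrt{\frac dM},\ \frac{R}{\sigma\sqrt M},\ \frac{t}{M(\tau+\sigma/\sqrt N)}\right\}.$$

**Theorem 2.1** (From uncorrelated to anticorrelated noise). *Assume (2) and let $\zeta$ be a Gaussian walk. Then*
$$\Lambda^{-16}\,\Gamma(t)\le\operatorname{Gap}(\mathcal L)\le\sqrt\Lambda\;\Gamma(t).$$

The upper bounds of this section are proved in Appendix A. The lower bounds are special cases of Thm. 3.1.

The last term of $\Gamma$ shows the effect of correlation. What hides an individual example is the size of the accumulated noise *after averaging over the run*. This is of order $\tau$ for a random walk, but only $\sigma/\sqrt N$ for the sequence $\xi$.

### 2.1. Comparison with Other Noise Processes

One might hope to do better with long memory, non-Gaussian laws, variance schedules or dependence between coordinates. The next result covers all of these.

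**Theorem 2.2** (Independent noise is optimal up to logarithms). *Assume (2) and let $\sigma=0$. For every data-independent process $\zeta$ with $\tau$-sub-Gaussian coordinates,*
$$\operatorname{Gap}(\mathcal L_b)\ge\Lambda^{-16}\min\left\{1,\sqrt{\frac dM},\frac{t}{\tau M}\right\}.$$

By Thm. 2.1, the Gaussian walk attains this bound up to a power of $\Lambda$.

### 2.2. A Small Leak Suffices

Take a Gaussian walk with $\tau=\sigma$. The variance of each perturbation then grows only from $2\sigma^2$ to $(2+1/N)\sigma^2$, yet Thm. 2.1 gives the same gap as for PGD.

This leak keeps the regularizing effect of Anti-PGD. Let $L_\sigma(z)=\mathbb E_\xi L(z+\xi)$ be the smoothed loss. Its second-order expansion is the regularized loss $L+\frac{\sigma^2}2\operatorname{Tr}\nabla^2L$ of Orvieto et al. (2022).

**Proposition 2.3** (Regularization with a leak). *Let $\ell\in\mathcal L_b$, let $\zeta$ be a Gaussian walk, and put $z_n=w_n-\xi_n$. Then*
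$$\frac1N\sum_{n=1}^{N-1}\mathbb E\|\nabla L_\sigma(z_n)\|^2\le\frac{2+d\tau^2}{2t}+\frac\eta2.$$

For $d\tau^2\le1$, the leak changes this bound by a factor of at most $3/2$.

As an example, let $M$ be large and take $d=M^{3/2}$, $\sigma=d^{-1/2}$, $N=M^{1/4}$ and $\eta=N^{-1/2}$. Anti-PGD then has a gap of at least $1/\operatorname{polylog}(M)$ on some bounded smooth loss. With the leak, the gap is $O(M^{-1/8})$ on every loss in $\mathcal L$.

### 2.3. Sharpness of the PAC-Bayes Bound

The term $R/(\sigma\sqrt M)$ is the PAC-Bayes bound for a Gaussian posterior at distance $R$ from its prior. A Lipschitz loss allows $R=t$. For a bounded loss and the usual step size $\eta\le N^{-1/2}$, Anti-PGD travels only a distance of order $\sqrt t$. The resulting bound is again sharp.

**Theorem 2.4** (Bounded losses). *Assume (2), $\tau=0$ and $\eta^2N\le1$. Then*
$$\Lambda^{-16}\,\Gamma(\sqrt t)\le\operatorname{Gap}(\mathcal L_b)\le\sqrt\Lambda\;\Gamma(\sqrt t).$$

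When $tN\ge M$, the last term of $\Gamma(\sqrt t)$ is inactive. The PAC-Bayes bound uses the randomness of the final perturbation only, so in this regime the earlier perturbations give essentially no further protection.

## 3. Overfitting in Forking Valleys

In the widening valley, the transverse curvature decreases along the valley floor. Our landscape lets it decrease through zero, so that the valley forks. We first describe the construction informally and then state what it proves.

### 3.1. The Forking Valley Landscape

An example is a pair $(j,s)$, uniform on $\{1,\dots,m\}\times\{\pm1\}$. The label $s$ is pure noise. In the training set, however, each index $j$ has a bias
$$b_j=\frac1M\sum_{i=1}^Ms_i\mathbf 1\{j_i=j\}\tag{3}$$
of typical size $1/\sqrt{mM}$. Fitting the signs of all these biases gives a gap of order $\sqrt{m/M}$. The loss does this in three stages.

**Forks.** Each index has two coordinates $(u,\theta)$, with a potential proportional to
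$$-\tfrac12f(\theta)u^2-\theta-Fu.$$
Here $f$ rises from $-1$ to $1$, and the weak force $F$ depends on $b_j$. While $f=-1$, the coordinate $u$ forgets its initial value. Once $f=1$, it falls to one side. Both phases are slow, so the side is decided by comparing $F$ with a long time average of the noise.

**Encoder.** The $m$ decisions may occupy only about $m^{-1/2}$ per coordinate. A Lipschitz loss then barely notices a change in one of them. We therefore let gradient descent evaluate a circuit of depth $O(\log m)$ that maps different sign vectors to distant codewords. All gate forces point toward the correct values, so the gates need no synchronization.

**Readout.** Near the codeword of a sign vector $\beta$, the loss rewards the example $(j,s)$ if $s=\beta_j$. Since codewords are far apart, these local definitions fit together smoothly.

### 3.2. The Lower Bound

**Theorem 3.1** (Forking valley). *Consider (1) under the assumptions of §2, including (2), with an arbitrary process $\zeta$. There are a data distribution and a loss in $\mathcal L$ such that*
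$$\mathbb E\,[L_{\rm true}(w_N)-L(w_N)]\ge\Lambda^{-16}\,\Gamma(t).$$
*There are also a data distribution and a loss in $\mathcal L_b$ for which the expected gap is at least $\Lambda^{-16}\Gamma(\sqrt t)$. Both bounds remain true if $w_N$ is replaced by the denoised iterate $w_N-\xi_N$.*

The proof is in Appendix B. The case $\sigma=\tau=0$ may be of independent interest. It shows that plain GD can reach a gap of $1/\operatorname{polylog}(M)$ on a bounded smooth loss, in $\operatorname{polylog}(M)$ steps and in dimension $O(M\log M)$.

## 4. Conclusion and Future Work

We determined, up to logarithms and in the range (2), how the worst-case generalization gap changes as Gaussian perturbations go from uncorrelated to anticorrelated. Cancelling the previous perturbation exactly can cost a polynomial factor. Cancelling it almost exactly is optimal among data-independent noises of the same accumulated size.

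These results concern the worst case, and they concern the gap rather than the test loss. They do not contradict the experiments of Orvieto et al. (2022). They do show that proving a substantially smaller gap for Anti-PGD than for PGD requires more than boundedness and smoothness of the loss.

Three questions remain open. Our losses are infinitely differentiable, but only their first two derivatives are bounded uniformly in the parameters, and uniform bounds on higher derivatives might change the answer. Data-dependent noise, such as label noise, is outside Thm. 2.2. Finally, we have not tested whether the leak helps in practice.

## References

Abbe, E. and Sandon, C. On the universality of deep learning. *NeurIPS*, 2020.

Ahn, K., Jadbabaie, A., and Sra, S. How to escape sharp minima with random perturbations. *ICML*, 2024.

Amir, I., Koren, T., and Livni, R. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021.

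Annamalai, M. S. M. S. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. *AISec*, 2024.

Choquette-Choo, C. A., Dvijotham, K., Pillutla, K., Ganesh, A., Steinke, T., and Thakurta, A. Correlated noise provably beats independent noise for differentially private learning. *ICLR*, 2024.

Denisov, S., McMahan, H. B., Rush, K., Smith, A., and Thakurta, A. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. *NeurIPS*, 2022.

Feldman, V. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

Hardt, M., Recht, B., and Singer, Y. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

Koloskova, A., McKenna, R., Charles, Z., Rush, K., and McMahan, H. B. Gradient descent with linearly correlated noise: Theory and applications to differential privacy. *NeurIPS*, 2023.

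Li, J., Luo, X., and Qiao, M. On generalization error bounds of noisy gradient methods for non-convex learning. *ICLR*, 2020.

Livni, R. The sample complexity of gradient descent in stochastic convex optimization. *NeurIPS*, 2024.

Lucchi, A., Proske, F., Orvieto, A., Bach, F., and Kersting, H. On the theoretical properties of noise correlation in stochastic optimization. *NeurIPS*, 2022.

Mou, W., Wang, L., Zhai, X., and Zheng, K. Generalization bounds of SGLD for non-convex learning: Two theoretical viewpoints. *COLT*, 2018.

Orvieto, A., Kersting, H., Proske, F., Bach, F., and Lucchi, A. Anticorrelated noise injection for improved generalization. *ICML*, 2022.

Orvieto, A., Raj, A., Kersting, H., and Bach, F. Explicit regularization in overparametrized models via noise injection. *AISTATS*, 2023.

Pensia, A., Jog, V., and Loh, P.-L. Generalization error bounds for noisy, iterative algorithms. *ISIT*, 2018.

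Schliserman, M., Sherman, U., and Koren, T. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. *ALT*, 2025.

Shalova, A., Schlichting, A., and Peletier, M. Singular-limit analysis of gradient descent with noise injection. arXiv:2404.12293, 2024.

Sipser, M. and Spielman, D. A. Expander codes. *IEEE Trans. Inf. Theory*, 1996.

Spielman, D. A. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inf. Theory*, 1996.

Zhang, H. R., Li, D., and Ju, H. Noise stability optimization for finding flat minima: A Hessian-based regularization approach. *TMLR*, 2024.

Zhang, Y., Zhang, W., Bald, S., Pingali, V., Chen, C., and Goswami, M. Stability of SGD: Tightness analysis and improved bounds. *UAI*, 2022.

## Appendix A. Proofs of the Upper Bounds

In both appendices we split the iterate into its gradient part and its noise part:
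$$w_n=\bar w_n+X_n,\qquad\bar w_n=-\eta\sum_{k<n}\nabla L(w_k),\qquad X_n=w_0-\xi_0+\xi_n+\zeta_n.\tag{4}$$
The process $X$ is independent of the data, and $\|\bar w_N\|\le t$.

Put $\Delta=L_{\rm true}-L$. This function is $2$-Lipschitz and satisfies $|\Delta|\le1$. For fixed $w$, Hoeffding's lemma gives
$$\mathbb E\,e^{\alpha\Delta(w)}\le e^{\alpha^2/(8M)}.\tag{5}$$

### A.1. Upper Bound in Theorem 2.1

**Parameter counting.** Condition on $X_N$. The ball of radius $t$ around $X_N$ has a $(1/M)$-net with at most $(3tM)^d$ points. By (5),
$$\mathbb E\Delta(w_N)\le\sqrt{\frac{d\log(3tM)}{2M}}+\frac2M\le\sqrt{\frac{\Lambda d}M}.$$

**PAC-Bayes.** Let $\sigma>0$, and condition on $w_0$ and all noise except $\xi_N$. Given the data, $w_N$ is Gaussian. Its KL divergence from the data-independent law $\mathcal N(X_N-\xi_N,\sigma^2I)$ is $\|\bar w_N\|^2/(2\sigma^2)$. The Donsker–Varadhan inequality and (5) give $\alpha\,\mathbb E\Delta(w_N)\le\mathbb E\,{\rm KL}+\alpha^2/(8M)$ for all $\alpha>0$. Optimizing over $\alpha$ yields
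$$\mathbb E\Delta(w_N)\le\frac{(\mathbb E\|\bar w_N\|^2)^{1/2}}{2\sigma\sqrt M}\le\frac t{2\sigma\sqrt M}.\tag{6}$$

**Stability.** Consider two datasets that differ in one example. Their gradients at any common point differ by at most $2/M$. Since $|\ell-L_{\rm true}|\le1$, the usual replace-one identity bounds the expected gap by twice the largest total variation distance between the two laws of $w_N$. By Pinsker's inequality, this is at most $\sqrt{2\,{\rm KL}}$, where KL is any bound on the divergence between the two trajectories. We obtain two such bounds from the chain rule.

- Let $\tau>0$ and condition on $(w_0,\xi)$. Given the earlier iterates, each iterate is Gaussian with covariance $\tau^2I/N$. The two means differ by at most $2\eta/M$. Hence ${\rm KL}\le2t^2/(\tau M)^2$.
- Let $\sigma>0$ and condition on $(w_0,\xi_0,\zeta)$. By (4), given the earlier iterates, each iterate is Gaussian with covariance $\sigma^2I$. The two means differ by at most $2t/M$. Hence ${\rm KL}\le2Nt^2/(\sigma M)^2$.

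The better of the two gives $\mathbb E\Delta(w_N)\le4t/(M(\tau+\sigma/\sqrt N))$. Together with $|\Delta|\le1$, this covers all four terms of $\Gamma(t)$. ∎

### A.2. Proposition 2.3 and the Upper Bound in Theorem 2.4

We have $z_{n+1}=z_n-\eta\nabla L(z_n+\xi_n)+\zeta_{n+1}-\zeta_n$. For $n\ge1$, the vector $\xi_n$ is independent of $z_n$ and of the past. Since $L_\sigma$ is $1$-smooth,
$$\mathbb EL_\sigma(z_{n+1})\le\mathbb EL_\sigma(z_n)-\eta\,\mathbb E\|\nabla L_\sigma(z_n)\|^2+\frac{\eta^2}2+\frac{d\tau^2}{2N}.$$
Summing and using $0\le L_\sigma\le1$ gives
$$\eta\sum_{n=1}^{N-1}\mathbb E\|\nabla L_\sigma(z_n)\|^2\le1+\frac{\eta^2N}2+\frac{d\tau^2}2.$$
Dividing by $t$ proves Proposition 2.3.

If $\tau=0$ and $\eta^2N\le1$, the right-hand side is at most $3/2$. Split $\bar w_N$ into its first step, the sum of the terms $-\eta\nabla L_\sigma(z_n)$, and a martingale whose increments have second moment at most $\eta^2$. Then
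$$(\mathbb E\|\bar w_N\|^2)^{1/2}\le\eta+\sqrt{3t/2}+\eta\sqrt N\le2\sqrt t.$$
Insert this into (6). The other bounds of §A.1 are unchanged. ∎

## Appendix B. Proof of Theorem 3.1

**Plan.** We define a loss with small random tilts and check that it belongs to the class. We then show that each fork compares its force with a small threshold that depends only on the noise, and that the encoder runs correctly. Finally, we average over the tilts.

Below, $C$ denotes absolute constants that do not depend on $C_0$. Taking $C_0$ large makes $\Lambda$ larger than any such constant.

### B.1. The Construction

Let $R=t$ for the class $\mathcal L$ and $R=\sqrt t$ for $\mathcal L_b$. Set
$$m=\left\lfloor\min\left\{M,\ \frac d\Lambda,\ \frac{R^2}{\Lambda^8(\sigma+\tau)^2}\right\}\right\rfloor,\qquad K=\lceil\log_2m\rceil+1,\qquad c_0=10^{-3}.$$
By (2), we have $m\ge1$. Moreover, $K+2\le\Lambda$.

**Lemma B.1** (Encoder). *There is a circuit with $m$ inputs in $\{\pm1\}$ and $K$ layers of $m$ wires with the following properties. Each wire is the product of at most eight parents from the previous layer, counted with multiplicity. Each input or wire is a parent at most eight times. For distinct inputs $\beta\ne\beta'$, the vectors of wire values $E(\beta),E(\beta')\in\{\pm1\}^{mK}$ differ in more than $c_0m$ positions.*

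*Proof.* This is the standard expander argument. Draw eight independent uniform permutations of $\{1,\dots,m\}$. For $1\le k\le c_0m$, the probability that some set of size $k$ has all eight images inside a set of size $5k$ is at most
$$\binom mk\binom m{5k}\left(\frac{5k}m\right)^{8k}\le(125e^6c_0^2)^k.$$
These bounds sum to less than one, so we can fix permutations for which no such set exists. The $8k$ images of a set of size $k\le c_0m$ then cover at least $5k$ positions. At least $2k$ positions are therefore hit exactly once.

Let the first layer copy the inputs, and connect consecutive layers by the eight permutations. If two runs of the circuit differ in $k\le c_0m$ positions of one layer, they differ in at least $2k$ positions of the next. Since $2^{K-1}\ge m$, some layer has more than $c_0m$ differences. ∎

**Parameters.** Define
$$a=\Lambda\max\{\sigma+\tau,\,m^{-1/2}\},\qquad D=a\sqrt m,\qquad\delta=\frac3{\sqrt\Lambda},$$
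$$\lambda=\frac{\Lambda^2}t,\qquad h=\eta\lambda=\frac{\Lambda^2}N,\qquad\gamma=\max\left\{\lambda,\frac1{\Lambda^2D^2}\right\},$$
$$\rho=\min\left\{\frac1{\Lambda^4\lambda a},\frac{\sqrt{mM}}{\Lambda^2}\right\},\qquad\kappa=\Lambda^4\lambda a\rho,\qquad W=\frac{\sqrt\Lambda\,(\tau+\sigma\sqrt h)}a+\frac{8\rho}{\sqrt{mM}}.$$
From (2) and the choice of $m$, we get
$$a\le\Lambda,\quad\Lambda\le D\le\frac R{\Lambda^3},\quad h\le\lambda\le\gamma\le\Lambda^{-4},\quad\kappa\le1,\quad\frac1{\Lambda^5M}\le W\le\frac2{\sqrt\Lambda}.\tag{7}$$

**Profiles.** Fix three smooth functions on $\mathbb R$.

- The step $S$ is nondecreasing, equals $0$ on $(-\infty,1]$ and equals $1$ on $[2,\infty)$.
- The ramp $\varphi$ is odd, with $\varphi(r)=r$ on $[-1,1]$, $0\le\varphi'\le1$, and $\varphi'=0$ outside $[-2,2]$.
- The function $P$ is even, equals $r^2/2$ on $[-4,4]$, is nondecreasing on $[0,\infty)$ and is constant on $[5,\infty)$.

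Put $f(\theta)=2S(\theta-\Lambda)-1$ and $\psi(r)=8+4\varphi(r/4)$. Then $\psi$ is nonnegative and nondecreasing, and $\psi'=1$ on $[-4,4]$.

**The loss.** We use $m(K+2)\le d$ coordinates of $w$ and write them as $a\cdot(u,\theta,y)$. Here $u\in\mathbb R^m$ are the inputs of the circuit, $\theta\in\mathbb R^m$ are the positions along the valleys, and $y\in\mathbb R^{mK}$ are the wires.

For a wire $i$ whose parents have the values $p_1,\dots,p_k$, define the gate
$$G_i=\sum_{\pi\in\{\pm1\}^k}\psi(\pi_1\cdots\pi_k\,y_i)\prod_{l=1}^kS(\pi_lp_l).$$
For $\beta\in\{\pm1\}^m$, define
$$q_\beta(y)=\sum_i\bigl(1-S(E(\beta)_i\,y_i)\bigr),\qquad\chi_\beta(y)=1-S\left(1+\frac{3q_\beta(y)}{c_0m}\right).$$
Thus $\chi_\beta=1$ when $q_\beta=0$, and $\chi_\beta=0$ when $q_\beta\ge c_0m/3$. Each position where two codewords differ contributes at least one to $q_\beta+q_{\beta'}$. By Lemma B.1, the $\chi_\beta$ therefore have disjoint supports.

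Draw tilts $U_1,\dots,U_m$ uniformly from $[-W,W]$, independently of each other and of everything else. For the data distribution of §3.1, set
$$\begin{aligned}
\ell(w,(j,s))=\frac12&-\lambda a^2\sum_{k=1}^m\left[f(\theta_k)P(u_k)+2\Lambda^2\varphi\!\left(\frac{\theta_k}{2\Lambda^2}\right)+U_k\varphi(u_k)\right]-\gamma a^2\sum_iG_i\\
&-\frac s{\Lambda^3}\left[\Bigl(1-\sum_\beta\chi_\beta(y)\Bigr)\kappa\,\varphi\!\left(\frac{au_j}\Lambda\right)+\sum_\beta\beta_j\chi_\beta(y)\right].
\end{aligned}\tag{8}$$
We call the second line the *data term*. Its population mean is zero.

### B.2. Auxiliary Lemmata

**Lemma B.2** (Admissibility). *For every value of the tilts, $\ell\in\mathcal L$. If $R=\sqrt t$, then $\ell\in\mathcal L_b$.*

*Proof.* All derivatives here are taken in $w$. In the first line of (8), each summand involves at most nine coordinates, and each coordinate occurs in at most nine summands. This line therefore has partial derivatives at most $C\gamma a$ and Hessian norm at most $C\gamma$. By (7), its gradient norm is at most $C\gamma D\sqrt\Lambda\le C/\sqrt\Lambda$.

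Next, $\|\nabla\chi_\beta\|\le C\sqrt K/D\le1$ and $\|\nabla^2\chi_\beta\|\le CK/D^2\le1$. The supports are disjoint, so the data term and its first two derivatives are bounded by $C\Lambda^{-3}$. This proves $\ell\in\mathcal L$.

Finally, $|\ell-\frac12|\le C(\lambda D^2\Lambda^2+\gamma D^2\Lambda+\Lambda^{-3})$. For $R=\sqrt t$, this is at most $C/\Lambda\le1/2$. ∎

Let $\mathcal E$ be the event that, in all used coordinates and at all times $n\le N$, the variables $w_0$, $\xi_n$ and $\zeta_n$ are bounded in absolute value by $\sqrt{\Lambda/d}$, $\sigma\sqrt\Lambda$ and $\tau\sqrt\Lambda$, respectively. Then
$$\mathbb P(\mathcal E^c)\le CMN\Lambda e^{-\Lambda/2}.$$
On $\mathcal E$, every used coordinate of $X_n/a$ lies in $[-\delta,\delta]$.

Bars denote gradient parts, as in (4), in the rescaled coordinates. Fix an index $j$, and let $\nu_n$ and $\nu_n'$ be the $u_j$- and $\theta_j$-coordinates of $X_n/a$. The *free fork* with force $F$ is the recursion
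$$\bar u_{n+1}=\bar u_n+h\bigl(f(\theta_n)u_n+F\bigr),\qquad\bar\theta_{n+1}=\bar\theta_n+h\bigl(1+\tfrac12f'(\theta_n)u_n^2\bigr),\tag{9}$$
where $u_n=\bar u_n+\nu_n$, $\theta_n=\bar\theta_n+\nu'_n$ and $\bar u_0=\bar\theta_0=0$. Put
$$n_0=\lfloor\Lambda/h\rfloor,\qquad n_1=\lceil(\Lambda+3)/h\rceil,\qquad n_2=\lfloor N/2\rfloor,\qquad Y(F)=(1+h)^{n_1-n_2}\,\bar u_{n_2}.$$
Note that $h(n_1-n_0)\le5$. Since $hN=\Lambda^2$, we also have $(1+h)^{n_2-n_1}\ge e^\Lambda$.

**Lemma B.3** (One fork). *On $\mathcal E$, the following hold for all $|F|\le\delta$.*

1. *We have $|u_n|<1$ for $n\le n_1$. For $n\le N$, we have $\bar\theta_n\ge hn$ and $|\theta_n|\le2\Lambda^2$.*
2. *$Y'(F)\ge1/2$.*
3. *If $|Y(F)|>2e^{-\Lambda}$, then $|u_n|$ first exceeds $1$ at a time in $(n_1,n_2]$. At that time $u_n$ has the sign of $Y(F)$.*

*Moreover, $\mathbb P\bigl(\mathcal E\cap\{|Y(0)|\le W/4\}\bigr)\ge1/2$.*

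*Proof.* Suppose at first only that $|\nu_n'|\le\delta$ for all $n$. By induction, $\bar\theta_n=hn$ and $f(\theta_n)=-1$ for $n\le n_0$. Since $f'\ge0$, we always have $\bar\theta_n\ge hn$, so $f(\theta_n)=1$ for $n\ge n_1$. In both ranges the derivatives of $f$ vanish at $\theta_n$.

*Part 1.* For $n\le n_0$, the recursion reads $\bar u_{n+1}=(1-h)\bar u_n+h(F-\nu_n)$, so $|\bar u_n|\le2\delta$. Gronwall's inequality on $[n_0,n_1]$ gives $|u_n|\le C\delta<1$ up to time $n_1$. It follows that $\bar\theta_n\le hn+C\delta^2\le\Lambda^2+1$ for all $n\le N$.

*Part 2.* Let $A_n=\partial_F\bar u_n$ and $B_n=\partial_F\bar\theta_n$. With $f$ and its derivatives evaluated at $\theta_n$,
$$A_{n+1}=(1+hf)A_n+h(1+f'u_nB_n),\qquad B_{n+1}=B_n+h\bigl(\tfrac12f''u_n^2B_n+f'u_nA_n\bigr).$$
Up to time $n_0$, we have $B_n=0$ and $0\le A_n\le1$. On $[n_0,n_1]$, Gronwall's inequality gives $|A_n|+|B_n|\le C$. Hence $1+f'u_nB_n\ge1-C\delta\ge0$ there, and $A_{n_1}\ge0$. From time $n_1$ on, $1+A_{n+1}=(1+h)(1+A_n)$. Therefore $Y'(F)\ge1-e^{-\Lambda}$.

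*Part 3.* The hypothesis gives $|\bar u_{n_2}|>2$, so the first exit occurs by time $n_2$. By Part 1 it occurs after $n_1$. At the exit, $|\bar u_n|\ge1-\delta$. Each later step moves $\bar u_n$ away from zero by at least $h(1-3\delta)$, so its sign is kept.

*The probability bound.* Take $F=0$ and define
$$\Pi_k=(1-h)^{-n_0}\prod_{i<k}\bigl(1+hf(\theta_i)\bigr),\qquad\omega_k=\frac{hf(\theta_k)}{\Pi_{k+1}}=\frac1{\Pi_k}-\frac1{\Pi_{k+1}}.$$
Variation of constants gives $Y(0)=\Pi_{n_1}\sum_{k<n_2}\omega_k\nu_k$. Whenever $\max_n|\nu'_n|\le\delta$, the first paragraph of the proof implies
$$\Pi_{n_1}\le C,\qquad|\omega_k|\le Che^{-h|k-n_0|/2},\qquad\Bigl|\sum_{k<n_2}\omega_k\Bigr|\le Ce^{-\Lambda/2}.$$
The last bound follows by telescoping. Now split $\nu_k$ as in (4).

- On $\mathcal E$, the constant offset $w_0-\xi_0$ and the term $\xi_k$ with $k=0$ contribute at most $Ce^{-\Lambda/2}$ to the sum.
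- The terms $\zeta_k$ contribute at most $C\tau/a$ in $L^2$. This follows from the deterministic bound on $|\omega_k|$ and the triangle inequality.
- For the terms $\xi_k$ with $k\ge1$, condition on everything except their $u_j$-coordinates. This fixes $\nu'$, and $\omega_k$ depends only on those coordinates at times before $k$. The sum is therefore a martingale, with $L^2$ norm at most $C\sigma\sqrt h/a$.

By (7) and the definition of $W$, we obtain $\mathbb E[Y(0)^2\mathbf 1_{\mathcal E}]\le CW^2/\Lambda$. Markov's inequality and the bound on $\mathbb P(\mathcal E^c)$ finish the proof. ∎

Write $Y_j$ for the function $Y$ of index $j$. With $b_j$ as in (3), put $F_j=U_j+\rho b_j$. Define the good event
$$\mathcal G=\mathcal E\cap\Bigl\{|b_j|\le\frac{\Lambda}{\sqrt{mM}}\ \text{ and }\ |Y_j(F_j)|>2e^{-\Lambda}\ \text{ for all }j\Bigr\}.$$
On $\mathcal G$, we have $|U_j|+\rho|b_j|\le W+1/\Lambda<\delta$.

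**Lemma B.4** (Gradient descent runs the encoder). *On $\mathcal G$, let $\beta_j=\operatorname{sign}Y_j(F_j)$. Then the iterates (1) for the loss (8) satisfy $E(\beta)_i\,\bar y_i\ge3$ for every wire $i$ at time $N$.*

*Proof.* In rescaled coordinates, each step changes a gradient part by $-\eta/a^2$ times the corresponding partial derivative of $L$. Say that input $j$ *exits* when $|u_j|$ first exceeds $1$.

*Step 1: before the exit.* While input $j$ has not exited, all its descendants in the circuit have $\bar y_i=0$. We show this by induction on time. Each descendant has a parent in $[-1,1]$, so its own gate exerts no force on it. All other terms depend on it only through $S(\pm y_i)$, whose derivative vanishes because $|y_i|\le\delta$.

By Lemma B.1, input $j$ has more than $c_0m$ descendants. Hence $q_{\beta'}>c_0m$ and $\chi_{\beta'}=0$ for every $\beta'$. The gates exert no force on $u_j$ either, since $S'(\pm u_j)=0$. Up to the exit, $(u_j,\theta_j)$ thus follows the free fork (9) with force $F_j$.

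By Lemma B.3, input $j$ exits in $(n_1,n_2]$ with sign $\beta_j$. Since $\bar\theta_j$ never decreases, $f(\theta_j)=1$ from then on.

*Step 2: no coordinate takes the wrong sign.* Give input $j$ the target sign $\beta_j$, and wire $i$ the target sign $E(\beta)_i$. The *oriented value* of a coordinate is its value times its target sign. We prove two claims by induction on time:

- every wire has oriented gradient part at least $0$;
- every input that has exited has oriented gradient part at least $3/4$.

If both hold at the current time, all oriented values are at least $-1$. A term of $G_i$ with an incorrect sign $\pi_l$ then has a factor that vanishes together with its derivative. Only the correct pattern remains, and it is nondecreasing in each oriented value. So *the gates never decrease an oriented gradient part*.

The data term moves a wire by at most $C\eta\Lambda^{-3}/D^2\le\eta\gamma/2$ per step, and only when $1<|y_i|<2$. In that case the oriented gradient part exceeds $1-\delta$, so it stays nonnegative.

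An input has oriented gradient part at least $1-\delta\ge3/4$ when it exits. The tilt and the data term together move it by at most $h\delta$ per step. While it lies in $[3/4,3]$, it therefore increases by at least $h(3/4-2\delta)\ge h/4$ per step. Above $3$, it decreases by at most $h\delta\le1/4$ per step. This completes the induction.

*Step 3: progress.* By the previous paragraph, from time $n_2+10/h$ on, every input has oriented gradient part at least $11/4$. Hence $S(\beta_ju_j)=1$ from that time on.

Suppose that, from some time on, all parents of a wire have oriented value at least $2$. Its own gate then moves it forward by $\eta\gamma$ per step whenever $|y_i|\le4$. The data term removes at most half of this, and it vanishes for $|y_i|\ge2$. The oriented gradient part of the wire is therefore nondecreasing, and it reaches $3$ within $\lceil6/(\eta\gamma)\rceil\le7/h$ steps.

By induction over the layers, all wires have reached $3$ by time $n_2+(10+7K)/h$. This is at most $N$, because $N-n_2\ge\Lambda^2/(2h)$. ∎

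### B.3. Completing the Proof

**The good event is likely.** The variable $b_j$ is a sum of independent symmetric terms bounded by $1/M$. Since $m\le M$,
$$\mathbb Eb_j^2=\frac1{mM},\qquad\mathbb Eb_j^4\le\frac4{(mM)^2},\qquad\mathbb P\Bigl(|b_j|>\frac\Lambda{\sqrt{mM}}\Bigr)\le2e^{-\Lambda}.\tag{10}$$
The last bound is Bernstein's inequality.

Condition on noise in $\mathcal E$ and on data with $|b_j|\le\Lambda/\sqrt{mM}$. By Lemma B.3(2), the probability over $U_j$ that $|Y_j(F_j)|\le2e^{-\Lambda}$ is at most $4e^{-\Lambda}/W$. A union bound and (7) now give $\mathbb P(\mathcal G^c)\le e^{-\Lambda/3}$.

**Thresholds.** On $\mathcal E$, the function $Y_j$ is increasing. So there is $F_j^*\in[-\delta,\delta]$ such that $\operatorname{sign}Y_j(F)=\operatorname{sign}(F-F_j^*)$ for $|F|<\delta$. Off $\mathcal E$, put $F_j^*=0$. The threshold $F_j^*$ is independent of the data and the tilts, and Lemma B.3 gives
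$$\mathbb P(|F_j^*|\le W/2)\ge1/2.$$
Extend the definition of $\beta$ to the whole probability space by $\beta_j=\operatorname{sign}(F_j-F_j^*)$.

**The gap.** On $\mathcal G$, Lemma B.4 gives $\chi_\beta=1$ both at $w_N$ and at $w_N-\xi_N$. At either point, the gap then equals $\Lambda^{-3}\sum_jb_j\beta_j$. Since $|\Delta|\le1$ and $\sum_j|b_j|\le1$,
$$\mathbb E\Delta\ge\Lambda^{-3}\sum_{j=1}^m\mathbb E[b_j\beta_j]-2e^{-\Lambda/3}.\tag{11}$$

Let $\operatorname{clip}$ denote the projection onto $[-1,1]$. We first average over $U_j$ and then use the symmetry of $b_j$:
$$\mathbb E[b_j\beta_j]=\mathbb E\left[\frac{|b_j|}2\left(\operatorname{clip}\frac{\rho|b_j|-F_j^*}W-\operatorname{clip}\frac{-\rho|b_j|-F_j^*}W\right)\right].$$
The integrand is nonnegative. It equals $\rho b_j^2/W$ when $|F_j^*|\le W/2$ and $|b_j|\le4/\sqrt{mM}$. By (10), the latter event carries at least three quarters of $\mathbb Eb_j^2$. Hence
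$$\sum_{j=1}^m\mathbb E[b_j\beta_j]\ge\frac{3\rho}{8MW}.$$

Put $v=\tau+\sigma/\sqrt N$. We have
$$\tau+\sigma\sqrt h\le\min\{\Lambda v,\ a/\Lambda\},\qquad\rho a=\min\{t\Lambda^{-6},\ a\Lambda^{-2}\sqrt{mM}\}.$$
Inserting these into the definition of $W$ yields
$$\frac\rho{MW}\ge\frac1{2\Lambda^{15/2}}\min\left\{\frac t{Mv},\sqrt{\frac mM}\right\}.$$
The minimum is at least $1/M$, so the error term in (11) is negligible. Thus
$$\mathbb E\Delta\ge\Lambda^{-11}\min\left\{\frac t{Mv},\sqrt{\frac mM}\right\}.$$

By the choice of $m$,
$$\sqrt{\frac mM}\ge\frac1{4\Lambda^4}\min\left\{1,\ \sqrt{\frac dM},\ \frac R{\sigma\sqrt M},\ \frac R{\tau\sqrt M}\right\}.$$
Since $R\ge\sqrt t$ and $\tau\le\min\{1,v\}$, the last entry is at least $\min\{1,t/(Mv)\}$. We conclude that $\mathbb E\Delta\ge\Lambda^{-16}\Gamma(R)$.

This expectation includes the tilts. Some fixed value of them makes the right-hand side of (11), computed conditionally on the tilts and with the conditional failure probability, at least as large as its average. That value gives the bound for both $w_N$ and $w_N-\xi_N$. By Lemma B.2, the resulting loss lies in the required class. ∎
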